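\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mesh}{\mathcal{T}_h}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Xh}{\widetilde{X}_h}
\newcommand{\VA}{\mathbf{A}}
\newcommand{\VB}{\mathbf{B}}
\newcommand{\VE}{\mathbf{E}}
\newcommand{\VI}{\mathbf{I}}
\newcommand{\VJ}{\mathbf{J}}
\newcommand{\VK}{\mathbf{K}}
\newcommand{\VP}{\mathbf{P}}
\newcommand{\VR}{\mathbf{R}}
\newcommand{\VW}{\mathbf{W}}
\newcommand{\VY}{\mathbf{Y}}
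\newcommand{\VZ}{\mathbf{Z}}
\newcommand{\Vn}{\mathbf{n}}
\newcommand{\Vm}{\mathbf{m}}
\newcommand{\Vj}{\mathbf{j}}
\newcommand{\ba}{\mathsf{a}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\OR}{\mathsf{R}}
\newcommand{\grad}{\operatorname{\mathbf{grad}}}
\newcommand{\curl}{\operatorname{\mathbf{curl}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Network Preconditioning for Acoustic Scattering\\
at Multi-Screens with Arbitrarily Many Sheets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct preconditioners for the lowest-order Galerkin discretizations of
the weakly singular and hypersingular Helmholtz equations on polyhedral
multi-screens. They are built from sparse graph Laplacians. Our hypothesis is a
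bound on one mesh constant $L$, which measures shape regularity, local grading,
and how well the meshes of nearly touching sheets match. It restricts neither
the number of sheets within one mesh width nor the angles and gaps between
them.

For wave numbers with $|\kappa|h\le L$ and $\Im\kappa>0$, the spectral condition
number is at most $C(L)(|\kappa|/\Im\kappa)^2$. For all $\kappa\neq0$ with
$|\kappa|h\le L$ and $\Im\kappa\ge0$ at which the Galerkin matrix is invertible,
a correction of the preconditioner gives a condition number and a GMRES rate
that depend on $L$ alone. The rank of this correction has an explicit bound that
depends on $\kappa$ and on the multi-screen, but not on the mesh. On a fixed
polyhedral multi-screen, $L$ is bounded for every shape-regular, locally
quasi-uniform family of meshes. There our estimate improves that of Cools and
Urz\'ua-Torres by the factor $(1+|\log h|)^2$, and is not restricted to type~A.
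\end{abstract}

\section{Introduction}

A multi-screen $\Gamma\subset\R^3$ is an assembly of thin sheets that may branch
along junction lines. The acoustic field scattered by it is the outgoing solution
of one of the boundary value problems
\begin{equation}
-\Delta U-\kappa^2U=0\ \text{ in }\R^3\setminus\Gamma,\qquad
U=g_D\quad\text{or}\quad\frac{\partial U}{\partial\Vn}=f_N\quad\text{on }\Gamma.
\label{eq:bvp}
\end{equation}
Claeys and Hiptmair \cite{ClH13} reduced these problems to first-kind boundary
integral equations (BIEs) in quotient spaces, and a matching boundary element
method (BEM) was introduced in \cite{CGH21}. This paper is about preconditioning
the resulting linear systems.

For simple screens, preconditioners with mesh-independent condition numbers are
known \cite{FFPS,HJU20,SvV20}. For multi-screens, Cools and Urz\'ua-Torres
\cite[Theorems~1 and~2]{CUT22} give a block Calder\'on preconditioner $\VP$ for
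the Galerkin matrix $\VA_\kappa$ of either BIE, with a bound of the form
\begin{equation}
\kappa_{sp}(\VP\VA_\kappa)\le C(\Gamma,\kappa)\,(1+|\log h|)^2\,
\frac{\|\ba_\kappa\|}{\alpha_h}.
\label{eq:CUT}
\end{equation}
Here $\|\ba_\kappa\|$ and $\alpha_h$ are the continuity and discrete inf-sup
constants of the BIE. Their result is for multi-screens of type~A, whose
junctions end on the boundary of every sheet involved. It also assumes certain
stable projections, one of which was constructed by Averseng \cite{Ave22}. For
the Laplace hypersingular equation on polygonal multi-screens with quasi-uniform
meshes, Averseng, Claeys and Hiptmair \cite{ACH23} obtain the bound
$C(1+\log^2(H/h))$ by substructuring.

These estimates concern a fixed geometry, and their dependence on it is real.
For a book with $m$ pages, the condition number of the block Calder\'on method
can grow at least linearly with $m$ (Proposition~\ref{prop:lower}). Structures
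such as finned bodies and delaminated plates have many sheets within one mesh
width. The usual element-by-element trace and inverse inequalities then lose a
factor that grows with the local number of sheets.

Our estimates have no such loss. They hold for \emph{$L$-admissible} meshes, a
notion that we introduce in Section~\ref{sec:setting}. Such a mesh is shape
regular and locally quasi-uniform, and nearly touching sheets carry nearly
matching triangles. We assume throughout this summary that $\kappa\neq0$ and
$|\kappa|h\le L$.

In Section~\ref{sec:prec} we replace the operator of opposite order by an
explicit resistor network. For both BIEs we prove
\[
\kappa_{sp}(\VP\VA_\kappa)\le C(L)\frac{\|\ba_\kappa\|}{\alpha_h},
\qquad\text{and}\qquad
\kappa_{sp}(\VP\VA_\kappa)\le C(L)\Bigl(\frac{|\kappa|}{\Im\kappa}\Bigr)^2
\quad\text{if }\Im\kappa>0
\]
(Theorem~\ref{thm:main}). If $\Gamma$ is connected, the size of the network is
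proportional to the number of triangles, and the preconditioner can be applied
at nearly linear cost.

For real $\kappa$, the constant $\alpha_h$ is small near resonances. In
Section~\ref{sec:real} we remove it by a correction of $\VP$ whose rank is
bounded independently of the mesh. Whenever $\Im\kappa\ge0$ and $\VA_\kappa$ is
invertible, the condition number and the GMRES rate then depend on $L$ alone
(Theorem~\ref{thm:real}).

Section~\ref{sec:examples} shows that admissibility is no extra restriction on a
fixed polyhedral multi-screen. It also shows that books and laminates with any
number of sheets have meshes with a common constant $L$. The main tools are
proved in Appendix~\ref{app}. They are a transfer inequality, which treats a
whole stack of triangles at once, and a Poincar\'e inequality on cubes cut by
$\Gamma$.

Several ingredients come from earlier work. The general scheme is the fictitious
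space method \cite{Nep91}. Volume constructions were transferred to traces in
\cite{HiM12} and to jumps in \cite{ACH23}. Giving each piece of a cut patch its
own unknown is an idea from unfitted finite elements \cite{HaH04}, and bubbles
are used to match element averages in \cite{SvV20}. Finite element matrices were
reduced to graph Laplacians in \cite{BHV08}. The algorithms for graph Laplacians
that we use are those of \cite{DKPRS,KyS16}.

\section{Quotient-Space Setting}
\label{sec:setting}

\subsection{Geometry}

A \emph{mesh} $\mesh$ is a finite set of closed triangles in $\R^3$, any two of
which are disjoint or meet in a common vertex or edge. Their union $\Gamma$ is
a \emph{polyhedral multi-screen}. We write $N:=\#\mesh$ and
$D:=\operatorname{diam}\Gamma$. A triangle $T$ has diameter $h_T$, area $|T|$,
barycentre $x_T$ and an arbitrarily chosen unit normal $\Vn_T$. We set
$h:=\max_Th_T$ and let $I_h$ denote affine interpolation at the vertices of each
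triangle.

\begin{definition}[Admissible mesh]
\label{def:adm}
Let $L\ge2$. The mesh is \emph{$L$-admissible} if, for all $T,T'\in\mesh$, all
$x,y\in\Gamma$ and all Lipschitz functions $f:\R^3\to\R$,
\begin{align}
h_T^2&\le L\,|T|,\tag{M1}\label{M1}\\
h_T&\le L\,\bigl(h_{T'}+\dist(T,T')\bigr),\tag{M2}\label{M2}\\
|I_hf(x)-I_hf(y)|&\le L\,\Lip(f)\,|x-y|.\tag{M3}\label{M3}
\end{align}
\end{definition}

Distances are measured in $\R^3$, so \eqref{M3} also compares points on opposite
sides of a thin gap. It forces the meshes on the two sides to agree up to a
multiple of the width of the gap. By \eqref{M1}, all edges of $T$ have length at
least $2h_T/L$.

Our norms contain a parameter $\sigma>0$, which will usually be $|\kappa|$.

\begin{assumption}
\label{ass}
The mesh is $L$-admissible and $\sigma h\le L$.
\end{assumption}

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending \emph{only on $L$}, and
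$a\simeq b$ if also $b\lesssim a$.

\subsection{Trace Spaces}

For $U\in H^1(\R^3\setminus\Gamma)$, let $\nabla U\in L^2(\R^3)^3$ be the
gradient away from $\Gamma$, and set
\[
\|U\|_\sigma^2:=\|\nabla U\|^2+\sigma^2\|U\|^2 .
\]
Here $\|\cdot\|$ is the norm of $L^2(\R^3)$, and $\|\cdot\|_\omega$ will be that
of $L^2(\omega)$. The jump $[U]_T$ is the trace from the side to which $\Vn_T$
points minus the trace from the other side. We identify a function on $\Gamma$
with the surface measure having that density. The planes of the triangles cut
$\R^3$ into convex polyhedra, and Green's formula on these gives the
distributional gradient
\begin{equation}
\grad U=\nabla U+[U]\Vn .
\label{eq:grad}
\end{equation}
In particular, $U\in H^1(\R^3)$ if and only if $[U]=0$. We use the norms
\[
\|u\|_+:=\min_{[U]=u}\|U\|_\sigma,\qquad
\|\phi\|_-:=\sup_{0\ne\Phi\in H^1(\R^3)}
\frac{|\int_\Gamma\phi\,\Phi|}{\|\Phi\|_\sigma}.
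\]
For $\sigma=1$ they are the norms of the jump spaces
$\widetilde H^{\pm\frac12}([\Gamma])$ in \cite{ClH13,CUT22}.

Give every edge $E$ a direction. For $T\supset E$, let $o(T,E)=\pm1$ according to
whether this direction agrees with the orientation of $\partial T$ induced by
$\Vn_T$. Let $\cJ$ be the space of families $u=(u_T)$, with $u_T$ smooth on $T$,
that satisfy the \emph{junction condition}
\begin{equation}
\sum_{T\supset E}o(T,E)\,u_T|_E=0\qquad\text{for every edge }E.
\label{eq:junction}
\end{equation}
For $u\in\cJ$, the edge terms in Stokes' formula cancel, so that
\begin{equation}
\curl(u\Vn)=\curl_\Gamma u,\qquad
(\curl_\Gamma u)|_T:=\nabla_Tu_T\times\Vn_T,
\label{eq:curl}
\end{equation}
in the sense of distributions. Here $\nabla_T$ is the tangential gradient.

\begin{lemma}
\label{lem:fourier}
Let $u\in\cJ$, $\Vm:=u\Vn$ and $q(\xi):=|\xi|^2+\sigma^2$. Then $u$ is a jump,
the minimizer $U_u$ in the definition of $\|u\|_+$ has Fourier transform
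$-\imath\xi\cdot\hat\Vm/q$, and
\[
\|u\|_+^2=\|\curl_\Gamma u\|_-^2+\sigma^2\|u\Vn\|_-^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:grad}, a function $U\in L^2(\R^3)$ belongs to
$H^1(\R^3\setminus\Gamma)$ and has jump $u$ exactly when $\grad U-\Vm\in L^2$.
For each $\xi$, the stated value of $\hat U$ minimizes
$|\imath\xi\hat U-\hat\Vm|^2+\sigma^2|\hat U|^2$. The minimum is
$(|\xi\times\hat\Vm|^2+\sigma^2|\hat\Vm|^2)/q$. Now use \eqref{eq:curl} and
$\|\phi\|_-^2=(2\pi)^{-3}\int|\hat\phi|^2/q$.
\end{proof}

\subsection{Weakly Singular and Hypersingular BIEs}

Let $\mathcal G_\kappa(z):=e^{\imath\kappa|z|}/(4\pi|z|)$. In terms of jumps, the
sesquilinear forms of the BIEs for the Dirichlet and the Neumann problem
\eqref{eq:bvp} are \cite[Section~2.3]{CUT22}
\begin{align*}
\ba^-_\kappa(\phi,\phi')&:=\int_\Gamma\int_\Gamma
\mathcal G_\kappa(x-y)\,\phi(y)\,\overline{\phi'(x)}\,dy\,dx,\\
\ba^+_\kappa(u,u')&:=\ba^-_\kappa(\curl_\Gamma u,\curl_\Gamma u')
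-\kappa^2\ba^-_\kappa(u\Vn,u'\Vn).
\end{align*}
We discretize them in the following spaces:
\begin{itemize}
\item $\Xh^-$: the piecewise constants, with the basis $1_T/|T|$;
\item $\Xh^+$: the piecewise affine elements of $\cJ$, with a maximal independent
set of vertex values $u_T(a)$ as coordinates.
\end{itemize}
The Galerkin matrices are denoted by $\VA^\pm_\kappa$. By
Lemma~\ref{lem:fourier}, $\VA^\pm_{\imath\sigma}$ is the Gram matrix of
$\|\cdot\|_\pm$. The spectral condition number $\kappa_{sp}$ of a matrix is the
ratio of the largest and the smallest modulus of its nonzero eigenvalues.

\begin{remark}
\label{rem:multi}
These spaces are the quotients of the discrete multi-trace spaces of
\cite{CGH21,CUT22}. This is clear for $\Xh^-$. The jump of a continuous piecewise
linear multi-trace satisfies \eqref{eq:junction}, because the sum telescopes
around $E$. Conversely, Lemma~\ref{lem:const}, applied in a small ball around
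each vertex, shows that every element of $\Xh^+$ is such a jump. Let $\VJ$ be the
matrix of the jump map and $\VJ^\dagger$ a right inverse. The multi-trace
Galerkin matrix is $\VJ^T\VA\VJ$. Preconditioning it with
$\VJ^\dagger\VP(\VJ^\dagger)^T$ gives $\VJ^\dagger\VP\VA\VJ$, which has the same
nonzero eigenvalues as $\VP\VA$. Our condition number bounds therefore apply to
quotient-space BEM, and to every reduction of it that has the same jumps.
\end{remark}

\section{Network Preconditioning for Quotient-Space BEM}
\label{sec:prec}

Both networks are attached to one family of cubes, which need not fit $\Gamma$.
We extend the mesh size to $\R^3$ by
\[
\rho(x):=\min_{T\in\mesh}\bigl(h_T+\dist(x,T)\bigr).
\]
This function is $1$-Lipschitz, and $h_T/L\le\rho\le h_T$ on $T$ by \eqref{M2}.
Hence $\rho\simeq h_T$ on the convex set
$O_T:=\{x:\dist(x,T)<h_T/(2L)\}$. We put
\[
\tn{\Phi}_\omega^2:=\|\nabla\Phi\|_\omega^2+\|\Phi/\rho\|_\omega^2 .
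\]

Let $\epsilon=\epsilon(L)\le1/(100L^2)$ be the constant fixed in
\eqref{eq:eps}. By a \emph{cube} we mean a maximal closed dyadic cube $Q$ whose
side length satisfies $\ell_Q\le\epsilon\min_Q\rho$. The cubes tile $\R^3$. Let
$z_Q$ be the centre of $Q$, let $tQ$ be the open concentric cube of side
$t\ell_Q$, and call $\omega_Q:=3Q$ the \emph{patch} of $Q$. Maximality gives
$\epsilon\rho(z_Q)/3\le\ell_Q\le\epsilon\rho(z_Q)$, so $\rho$ differs from
$\rho(z_Q)$ by at most $\rho(z_Q)/20$ on $5Q$. This has the following
consequences.
\begin{itemize}
\item Write $Q\sim Q'$ if $\overline{2Q}\cap\overline{2Q'}\neq\emptyset$. Then
$\ell_{Q'}/\ell_Q\in\{\frac12,1,2\}$ and
$|\omega_Q\cap\omega_{Q'}|\simeq\ell_Q^3$.
\item If $T$ meets $5Q$, then $h_T\lesssim\ell_Q\le2\epsilon h_T$ and
$5Q\subset O_T$.
\item Let $\Omega_Q$ be the union of the sets $O_T$ with
$T\cap5Q\ne\emptyset$. Then $\rho\simeq\ell_Q$ and $\sigma\rho\lesssim1$ on
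$\Omega_Q$. Each point lies in $\lesssim1$ of the sets $\Omega_Q$ and $5Q$, and
each triangle meets $\lesssim1$ patches.
\end{itemize}
The number of triangles that meet one patch is not bounded.

We fix a smooth partition of unity $(\psi_Q)$ with $\psi_Q\ge0$,
$\operatorname{supp}\psi_Q\subset\overline{2Q}$ and
$|\nabla^k\psi_Q|\lesssim\ell_Q^{-k}$ for $k\le3$. If $v_Q$ is the mean of
$\Phi\in H^1(\R^3)$ over $\omega_Q$ and $\Phi_0:=\sum_Qv_Q\psi_Q$, then
Poincar\'e's inequality on the patches gives
\begin{equation}
\sum_{Q\sim Q'}\ell_Q|v_Q-v_{Q'}|^2+\tn{\Phi-\Phi_0}_{\R^3}^2
+\|\nabla\Phi_0\|^2+\|\rho\nabla^2\Phi_0\|^2\lesssim\|\nabla\Phi\|^2 .
\label{eq:clement}
\end{equation}
Sums over $Q\sim Q'$ run over ordered pairs.

Finally, fix $x_0\in\Gamma$ and call $Q$ \emph{active} if $\omega_Q$ meets the
ball $B(x_0,3D)$. Only the finitely many active cubes carry unknowns; all values
attached to other cubes are zero. Let $\chi_0$ be a cut-off function that equals
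$1$ on $B(x_0,2D)$, vanishes outside $B(x_0,3D)$ and has
$|\nabla\chi_0|\le1/D$. Hardy's inequality outside $B(x_0,2D)$ yields
\begin{equation}
\|\chi_0U\|_\sigma\lesssim\|U\|_\sigma
\qquad\text{for all }U\in H^1(\R^3\setminus\Gamma).
\label{eq:hardy}
\end{equation}

\subsection{Preconditioning the Hypersingular operator}

The network has one node for each connected component of
$\omega_Q\setminus\Gamma$, for each active $Q$. A vector of nodal values is thus
a family $s=(s_Q)$, where $s_Q$ is locally constant on
$\omega_Q\setminus\Gamma$. Let $\VE^+$ be the matrix of the energy
\begin{equation}
\cE^+(s):=\sum_{Q\sim Q'}\ell_Q^{-2}\|s_Q-s_{Q'}\|^2_{\omega_Q\cap\omega_{Q'}}
+\sigma^2\sum_Q\|s_Q\|^2_{\omega_Q}.
\label{eq:Eplus}
\end{equation}
The conductance between two nodes is proportional to the volume that they share.
The jump $[s_Q]_T$ is constant on $T\cap\omega_Q$; we set it to zero if this set
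is empty. Define
\[
(\OR s)_T:=I_h\sum_Q[s_Q]_T\,\psi_Q,\qquad
\VP^+:=\VR(\VE^+)^{-1}\VR^T,
\]
where $\VR$ is the matrix of $\OR$. Lemma~\ref{lem:const} shows that
$\OR s\in\Xh^+$.

\begin{proposition}
\label{prop:W}
Under Assumption~\ref{ass}, there is $C_L\ge1$, depending only on $L$, such that
\[
C_L^{-1}(\VA^+_{\imath\sigma})^{-1}\le\VP^+\le C_L(\VA^+_{\imath\sigma})^{-1}.
\]
\end{proposition}
\begin{proof}
If $\OR$ is onto, the quadratic form of $(\VP^+)^{-1}$ is
$u\mapsto\min\{\cE^+(s):\OR s=u\}$. The following two steps therefore suffice.

\emph{Step 1: every $u\in\Xh^+$ equals $\OR s$ for some $s$ with
$\cE^+(s)\lesssim\|u\|_+^2$.}
Let $U:=\chi_0U_u$. If $\omega_Q$ misses $\Gamma$, let $s_Q$ be the mean of $U$
over $\omega_Q$; this is zero for inactive cubes. Otherwise take $s_Q$ from
Lemma~\ref{lem:poincare}. In both cases
\[
\|U-s_Q\|_{\omega_Q}\lesssim\ell_Q\|\nabla U\|_{5Q}.
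\]
This bounds the first sum in \eqref{eq:Eplus} by a multiple of $\|\nabla U\|^2$.
For the second sum, we use $\|s_Q\|_{\omega_Q}\le\|U\|_{\omega_Q}$ in the first
case and $\sigma\ell_Q\lesssim1$ in the second. With \eqref{eq:hardy} we get
$\cE^+(s)\lesssim\|u\|_+^2$. If $a$ is a vertex of $T$ and $\psi_Q(a)\ne0$, then
$[s_Q]_T=u_T(a)$ by Lemma~\ref{lem:poincare}. Hence $\OR s=u$.

\emph{Step 2: $\|\OR s\|_+^2\lesssim\cE^+(s)$ for every $s$.}
Let $U:=\sum_Q\psi_Qs_Q$ and $w:=[U]\in\cJ$, so that $\OR s=I_hw$. Since
$\sum_Q\psi_Q=1$, we have
\[
\nabla U=\sum_{Q\sim Q'}(s_Q-s_{Q'})\,\psi_{Q'}\nabla\psi_Q ,
\]
and so $\|w\|_+^2\le\|U\|_\sigma^2\lesssim\cE^+(s)$. It remains to estimate
$y:=w-I_hw\in\cJ$.

Let $T$ have vertices $a_i$ and let $x=\sum_i\lambda_ia_i\in T$. Then
$y_T(x)=\sum_i\lambda_i(w_T(x)-w_T(a_i))$. Integrating along the segments from
$a_i$ to $x$ gives
\[
y_T=\sum_{Q\sim Q'}\bigl([s_Q]_T-[s_{Q'}]_T\bigr)k^{QQ'}_T,\qquad
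k_T^{QQ'}(x):=\sum_{i=1}^3\lambda_i\int_{a_i}^x\psi_{Q'}\,d\psi_Q .
\]
The function $k_T^{QQ'}$ vanishes unless $T$ meets
$Z:=\overline{2Q}\cap\overline{2Q'}$. After scaling by $\ell_Q$, it is a function
of $(a_1,a_2,a_3,\lambda)$ with bounded derivatives up to order two. The vectors
$\nabla_T\lambda_i$ depend smoothly on the vertices of a shape-regular triangle.
Thus $k^{QQ'}$ and the components of $\ell_Q\nabla_Tk_T^{QQ'}$ are multipliers
for $(Q,Z)$ in the sense of Definition~\ref{def:mult}.

The box $\omega:=\omega_Q\cap\omega_{Q'}$ contains the $\ell_Q/4$-neighbourhood
of $Z$. In $\omega$, the piecewise constant field
$([s_Q]_T-[s_{Q'}]_T)\Vn_T$ equals $\grad(s_Q-s_{Q'})$. Its $H^{-1}(\omega)$ norm
is therefore $\lesssim\|s_Q-s_{Q'}\|_\omega$. We apply
Lemma~\ref{lem:transfer} componentwise and sum over $Q\sim Q'$ by the
Cauchy--Schwarz inequality. With $\Omega:=\bigcup_Q\Omega_Q$, we obtain for all
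$\Psi\in H^1_{\mathrm{loc}}(\R^3)^3$
\begin{align}
\Bigl|\int_\Gamma y\,\Vn\cdot\Psi\Bigr|
&\lesssim\cE^+(s)^{1/2}\bigl(\|\rho\nabla\Psi\|_\Omega+\|\Psi\|_\Omega\bigr),
\label{eq:y1}\\
\Bigl|\int_\Gamma\curl_\Gamma y\cdot\Psi\Bigr|
&\lesssim\cE^+(s)^{1/2}\,\tn{\Psi}_\Omega .
\label{eq:y2}
\end{align}
Since $\sigma\rho\lesssim1$ on $\Omega$, estimate \eqref{eq:y1} gives
$\sigma^2\|y\Vn\|_-^2\lesssim\cE^+(s)$. For $\Phi\in H^1(\R^3)^3$ and $\Phi_0$ as
in \eqref{eq:clement}, identity \eqref{eq:curl} gives
\[
\int_\Gamma\curl_\Gamma y\cdot\Phi
=\int_\Gamma\curl_\Gamma y\cdot(\Phi-\Phi_0)+\int_\Gamma y\,\Vn\cdot\curl\Phi_0 .
\]
By \eqref{eq:y2}, \eqref{eq:y1} and \eqref{eq:clement}, both terms are
$\lesssim\cE^+(s)^{1/2}\|\nabla\Phi\|$ in modulus. Lemma~\ref{lem:fourier} now
yields $\|y\|_+^2\lesssim\cE^+(s)$.
\end{proof}

\subsection{Preconditioning the Weakly singular operator}

This network has a value $g_T$ for each triangle and a value $v_Q$ for each
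active cube. Let $\cS_Q:=\{T\in\mesh:x_T\in\omega_Q\}$. If this set is not empty,
choose $T_Q\in\cS_Q$ and list its members $T_1,\dots,T_m$ in increasing order of
the heights $t_k:=\Vn_{T_Q}\cdot(x_{T_k}-x_{T_Q})$. These heights are distinct by
\eqref{eq:SQ} and Lemma~\ref{lem:stack}. Set
\[
\cE_Q(g,v):=\ell_Q|g_{T_Q}-v_Q|^2
+\ell_Q^2\sum_{k=1}^{m-1}\frac{|g_{T_{k+1}}-g_{T_k}|^2}{t_{k+1}-t_k},
\]
and $\cE_Q:=0$ if $\cS_Q=\emptyset$. Let $\VE^-$ be the matrix of the energy
\begin{equation}
\cE^-(g,v):=\sum_{Q\sim Q'}\ell_Q|v_Q-v_{Q'}|^2+\sigma^2\sum_Q\ell_Q^3|v_Q|^2
+\sum_Q\cE_Q(g,v).
\label{eq:Eminus}
\end{equation}
The preconditioner $\VP^-$ is the Schur complement of $\VE^-$ onto the
triangles, that is, $g^*\VP^-g=\min_v\cE^-(g,v)$.

\begin{proposition}
\label{prop:V}
Under Assumption~\ref{ass}, there is $C_L\ge1$, depending only on $L$, such that
\[
C_L^{-1}(\VA^-_{\imath\sigma})^{-1}\le\VP^-\le C_L(\VA^-_{\imath\sigma})^{-1}.
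\]
\end{proposition}
\begin{proof}
Let $\langle\Phi\rangle_T$ be the mean of $\Phi$ over $T$. Since
$\VA^-_{\imath\sigma}$ is the Gram matrix of these functionals,
\begin{equation}
g^*(\VA^-_{\imath\sigma})^{-1}g=\min\bigl\{\|\Phi\|_\sigma^2:\
\Phi\in H^1(\R^3),\ \langle\Phi\rangle_T=g_T\text{ for all }T\bigr\}.
\label{eq:minnorm}
\end{equation}
With the stack energy \eqref{eq:N} for $T_0=T_Q$, the Cauchy--Schwarz inequality
gives $\cE_Q(g,v)\simeq\cN_{\cS_Q}(g-v_Q)$.

Let $\Phi$ be $\chi_0$ times the minimizer in \eqref{eq:minnorm}, and let $v_Q$
be its mean over $\omega_Q$. By \eqref{eq:clement}, the first two sums in
\eqref{eq:Eminus} are $\lesssim\|\Phi\|_\sigma^2$. Lemma~\ref{lem:column}(i) and
Poincar\'e's inequality on the convex set $O_{T_Q}\supset\omega_Q$ give
\[
\cE_Q(g,v)\lesssim\tn{\Phi-v_Q}^2_{O_{T_Q}}\lesssim\|\nabla\Phi\|^2_{O_{T_Q}} .
\]
Summing over $Q$ and using \eqref{eq:hardy} proves the upper bound for $\VP^-$.

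Conversely, let $(g,v)$ be given. The function $\Phi_0:=\sum_Qv_Q\psi_Q$
satisfies $\|\Phi_0\|_\sigma^2\lesssim\cE^-(g,v)$. Put
$r_T:=g_T-\langle\Phi_0\rangle_T$. The same two inequalities give
\[
\cN_{\cS_Q}(r)\lesssim\cE_Q(g,v)+\|\nabla\Phi_0\|^2_{O_{T_Q}}
+\ell_Q^{-2}\|\Phi_0-v_Q\|_Q^2 .
\]
The last term is $\lesssim\ell_Q\sum_{Q'\sim Q}|v_Q-v_{Q'}|^2$, so
$\sum_Q\cN_{\cS_Q}(r)\lesssim\cE^-(g,v)$.

By \eqref{eq:SQ}, Lemma~\ref{lem:column}(ii) applies with $\beta=1/3$ and
$\chi_T=\psi_Q(x_T)$. It provides $\Psi_Q\in H^1_0(O_{T_Q})$ with
\[
\langle\Psi_Q\rangle_T=\psi_Q(x_T)\,r_T\quad\text{for all }T\in\mesh,\qquad
\|\nabla\Psi_Q\|^2\lesssim\cN_{\cS_Q}(r).
\]
As $\sigma h\le L$, we have $\|\Psi_Q\|_\sigma\lesssim\|\nabla\Psi_Q\|$. The
supports have bounded overlap. Hence $\Phi:=\Phi_0+\sum_Q\Psi_Q$ has the means
$g_T$ and satisfies $\|\Phi\|_\sigma^2\lesssim\cE^-(g,v)$.
\end{proof}

\subsection{Condition number estimates}

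From now on, a statement without the superscript $\pm$ holds for both BIEs, and
$C_L$ is the larger of the constants in Propositions~\ref{prop:W}
and~\ref{prop:V}. Let $\|\ba_\kappa\|$ and $\alpha_h$ be the continuity and
inf-sup constants of $\ba^\pm_\kappa$ on $(\Xh^\pm,\|\cdot\|_\pm)$.

\begin{theorem}
\label{thm:main}
Let $\Gamma$ be any polyhedral multi-screen, and let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] For every $\kappa\in\C$ with $\alpha_h>0$,
\[
\kappa_{sp}(\VP\VA_\kappa)\le C_L^2\,\frac{\|\ba_\kappa\|}{\alpha_h}.
\]
\item[(ii)] If $\Im\kappa>0$ and $\sigma=|\kappa|$, then
\[
\kappa_{sp}(\VP\VA_\kappa)\le C_L^2\Bigl(\frac{|\kappa|}{\Im\kappa}\Bigr)^2 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:W} and~\ref{prop:V}, the singular values of
$\VP^{1/2}\VA_\kappa\VP^{1/2}$ lie between $\alpha_h/C_L$ and
$C_L\|\ba_\kappa\|$. This matrix is similar to $\VP\VA_\kappa$, which proves (i).

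For (ii), write $\kappa=\sigma e^{\imath\vartheta}$ and set
$\zeta:=\imath e^{-\imath\vartheta}$ and $p(\xi):=\zeta(|\xi|^2-\kappa^2)$. Then
$\Re\zeta=\sin\vartheta$, $\Re p=q\sin\vartheta$ and $|p|\le q$. Consequently
\[
\Re\frac1p\ge\frac{\sin\vartheta}{q},\qquad
\frac1{|p|}\le\frac1{q\sin\vartheta}.
\]
Split the transform of $\Vm=u\Vn$ into its parts $\hat\Vm_\parallel$ and
$\hat\Vm_\perp$ parallel and orthogonal to $\xi$. Since
$-\kappa^2\zeta^2=\sigma^2$,
\[
\bar\zeta\,\ba^-_\kappa(\phi,\phi)=\frac1{(2\pi)^3}\int\frac{|\hat\phi|^2}{p},
\qquad
\zeta\,\ba^+_\kappa(u,u)=\frac1{(2\pi)^3}\int
\Bigl(\zeta|\hat\Vm_\perp|^2+\frac{\sigma^2}{p}|\hat\Vm_\parallel|^2\Bigr).
\]
For $\vartheta=\pi/2$ these expressions are the squared norms. Taking real parts
gives $\alpha_h\ge\sin\vartheta$. The corresponding formulas for two different
arguments give $\|\ba_\kappa\|\le1/\sin\vartheta$.
\end{proof}

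For $\sigma=1$, the quotient in (i) is the one in \eqref{eq:CUT}. Part (i) thus
removes the logarithmic factor, the restriction to type~A and the hypotheses on
projections. Part (ii) needs no smallness condition on $h$ that depends on
$\Gamma$.

\subsection{Implementation}

Let $n$ be $N$ plus the number of active cubes. By Lemma~\ref{lem:count},
\[
n\lesssim N+\sum_j\log(D/D_j),
\]
where the $D_j$ are the diameters of the connected components of $\Gamma$. In
particular, $n\lesssim N$ if $\Gamma$ is connected.

\begin{proposition}
\label{prop:cost}
Under Assumption~\ref{ass}, the matrices $\VE^\pm$ and $\VR$ have $\lesssim n$
nonzero entries. From them, randomized algorithms compute symmetric matrices
$\widetilde\VP^\pm$ in expected time $\lesssim n(\log n)^{O(1)}$ such that, with
high probability,
\begin{itemize}
\item $\frac12\VP^\pm\le\widetilde\VP^\pm\le2\VP^\pm$;
\item $\widetilde\VP^+$ can be applied in $\lesssim n\log^3n$ operations in
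expectation;
\item $\widetilde\VP^-$ has $\lesssim N\log n$ nonzero entries.
\end{itemize}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:const}, a box that meets $m$ triangles is cut into at most
$m+1$ components. We apply this to the boxes $\omega_Q$ and
$\omega_Q\cap\omega_{Q'}$, and recall that each triangle meets $\lesssim1$
patches. The sparsity bounds follow.

After adding one ground node, $\VE^\pm$ becomes the Laplacian of a connected
graph with positive weights and $O(n)$ edges. For such a Laplacian,
\cite[Theorem~3.1]{KyS16} computes an approximate Cholesky factorization, with
expected time and size $O(n\log^3n)$, that lies between $\frac12$ and $\frac32$
times the Laplacian with high probability. We use it in place of $\VE^+$.
Likewise, \cite[Theorem~2.2]{DKPRS} approximates the Schur complement onto $k$
prescribed nodes within factors $e^{\pm1/2}$, with high probability, by a
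Laplacian with $O(k\log n)$ entries, in time $n(\log n)^{O(1)}$. We retain the
triangles and the ground node, and then delete the row and column of the latter.
\end{proof}

When the first of these properties holds, all our estimates remain true for
$\widetilde\VP^\pm$, with $2C_L$ in place of $C_L$.

\begin{remark}
The assembly of the networks is local. Each triangle forces the subdivision of
$\lesssim1$ dyadic cubes of each size. The matrix $\VE^-$ is obtained by sorting.
For $\VE^+$, one needs the components into which the triangles cut each box,
and their volumes. Neither a dual mesh nor a fitted volume mesh is required.
\end{remark}

\section{Low-Rank Correction for Real Wave Numbers}
\label{sec:real}

In this section $\kappa\ne0$, $\Im\kappa\ge0$ and $\sigma=|\kappa|$. For the
Neumann problem we need cells that can represent waves guided between the
sheets. Choose disjoint open convex sets
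$C_1,\dots,C_\nu\subset\R^3\setminus\Gamma$ of diameter at most $1/\sigma$ that
cover the $3/\sigma$-neighbourhood of $\Gamma$ up to a null set. For example, one
may cut a uniform grid by the planes of the faces of $\Gamma$. The cells do not
depend on the mesh. We put
\[
r^-:=C_0(1+|\kappa|D)^3,\qquad r^+:=C_0(1+|\kappa|D)^3+\nu,
\]
with a sufficiently large absolute constant $C_0$.

\begin{lemma}
\label{lem:split}
There is an explicit splitting $\VA^\pm_\kappa=\VB+\VK$ in which $\VK$ has rank
at most $r^\pm$ and the form of $\VB-\VA^\pm_{\imath\sigma}$ has norm at most
$\frac12$ with respect to $\|\cdot\|_\pm$.
\end{lemma}
\begin{proof}
All constants in this proof are absolute. Let $\tau:=\kappa^2+\sigma^2$, so that
$|\tau|\le2\sigma^2$. Let $\bb_1,\bb_2$ be the forms on $\Gamma$ with the kernels
$H_i(z):=f_i(|z|)/(4\pi|z|)$, where
\[
f_1(t):=e^{\imath\kappa t}-e^{-\sigma t},\qquad
f_2(t):=\frac{\tau t}{2\sigma}e^{-\sigma t}.
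\]
Then $\ba^-_\kappa=\ba^-_{\imath\sigma}+\bb_1$ and $\hat H_2=\tau/q^2$. Write
$\Vm=u\Vn$ and $\Vj=\curl_\Gamma u$, and similarly for $u'$.
Lemma~\ref{lem:fourier} and the identity
$q|\hat\Vm|^2=|\xi\cdot\hat\Vm|^2+|\xi\times\hat\Vm|^2+\sigma^2|\hat\Vm|^2$ give
\[
\tau\,\ba^-_{\imath\sigma}(\Vm,\Vm')
=\tau(U_u,U_{u'})_{L^2}+\bb_2(\Vj,\Vj')+\sigma^2\bb_2(\Vm,\Vm').
\]
Therefore
\begin{equation}
(\ba^+_\kappa-\ba^+_{\imath\sigma})(u,u')
=(\bb_1-\bb_2)(\Vj,\Vj')-(\kappa^2\bb_1+\sigma^2\bb_2)(\Vm,\Vm')
-\tau(U_u,U_{u'})_{L^2}.
\label{eq:Wsplit}
\end{equation}

\emph{Step 1: the forms $\bb_i$.} We truncate and periodize the kernels, as in
\cite{Vai00}. Let $R:=\max(D,1/\sigma)$. Let $\chi$ be smooth, equal to $1$ on
$[0,R]$ and to $0$ beyond $2R$, with $|\chi'''|\le CR^{-3}$. The Fourier
transform of $\chi(|z|)H_i(z)$ is
\[
c_i(\xi)=\frac1{|\xi|}\int_0^\infty\chi(t)f_i(t)\sin(|\xi|t)\,dt .
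\]
Let $|\xi|\ge2\sigma$. Then $f_i(t)\sin(|\xi|t)$ is an exponential polynomial
whose exponents have modulus at least $|\xi|/2$ and nonpositive real part. Its
third primitive $F$ with the same exponents satisfies $|F|\le C|\xi|^{-3}$ on
$[0,\infty)$. Three integrations by parts give
$|\xi|c_i(\xi)=-F''(0)-\int\chi'''F$. Moreover, $-F''(0)/|\xi|$ equals
$\tau/(q(|\xi|^2-\kappa^2))$ for $i=1$ and $\tau/q^2$ for $i=2$. Thus
\begin{equation}
|c_i(\xi)|\le C\sigma^2|\xi|^{-4}\qquad\text{for }|\xi|\ge2\sigma .
\label{eq:decay}
\end{equation}
Expanding the truncated kernel in its absolutely convergent Fourier series of
period $4R$, we find
\[
\bb_i(\phi,\phi')=(4R)^{-3}\sum_{\xi\in\frac{\pi}{2R}\mathbb Z^3}
c_i(\xi)\,\hat\phi(\xi)\,\overline{\hat\phi'(\xi)} .
\]
The sum $(4R)^{-3}\sum_\xi|\hat\phi(\xi)|^2/q(\xi)$ is the squared norm of $\phi$
as a functional on periodic functions, normed by $\|\cdot\|_\sigma$ over a period
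cell centred at $x_0$. It is at most $C\|\phi\|_-^2$, because a periodic function
can be multiplied by a cut-off that is supported in this cell, equals $1$ on
$\Gamma$ and has gradient at most $1/R\le\sigma$. By \eqref{eq:decay}, for large
$C_1$ the terms with $|\xi|>C_1\sigma$ define a form of norm at most $\frac18$.
There are at most $C(\sigma R)^3$ other terms, and we put them into $\VK$. This
settles the Dirichlet case. It also bounds the remainder of the first two terms
of \eqref{eq:Wsplit} by $\frac14\|u\|_+\|u'\|_+$.

\emph{Step 2: the last term of \eqref{eq:Wsplit}.} Let $U:=U_u$ and
$\chi_1:=\min\{1,\sigma\dist(\cdot,\Gamma)/3\}$. The function $\chi_1^2U$ has no
jump, so it is orthogonal to the minimizer $U$ in the inner product of
$\|\cdot\|_\sigma$. This gives
$\|\chi_1U\|_\sigma^2=\|U\nabla\chi_1\|^2\le\sigma^2\|U\|^2/9$. Let $\Pi$ be the
$L^2$-orthogonal projection onto the span of the indicator functions of the
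cells. The Poincar\'e constant of a convex set is at most its diameter divided by
$\pi$ \cite{Beb03}. Hence
\[
\sigma^2\|U-\Pi U\|^2\le\pi^{-2}\|\nabla U\|^2+\sigma^2\|\chi_1U\|^2
\le\tfrac19\|u\|_+^2 .
\]
We put $-\tau(\Pi U_u,\Pi U_{u'})_{L^2}$ into $\VK$. The remainder has norm at
most $\frac29<\frac14$.
\end{proof}

The proof gives $\VK=\VY\VZ^*$, where $\VY$ and $\VZ$ have at most $r^\pm$
columns. Their entries are plane wave moments and cell averages of potentials.
The matrix $\VB$ is coercive, hence invertible, and we define
\begin{equation}
\VP_\kappa:=\VP\bigl(\VI-\VY(\VI+\VZ^*\VB^{-1}\VY)^{-1}\VZ^*\VB^{-1}\bigr).
\label{eq:Pkappa}
\end{equation}
The factor $\VZ^*\VB^{-1}$ is computed once, by solving at most $r^\pm$ systems
with $\VB^*$. The next proof shows that $\VP$ is a uniform preconditioner for
these systems.

\begin{theorem}
\label{thm:real}
Let $\Gamma$ be any polyhedral multi-screen. Let $\kappa\neq0$ with
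$\Im\kappa\ge0$, let Assumption~\ref{ass} hold with $\sigma=|\kappa|$, and let
$\VA_\kappa$ be invertible. Then $\VP_\kappa$ is well defined, $\VP_\kappa-\VP$
has rank at most $r^\pm$, and
\[
\kappa_{sp}(\VP_\kappa\VA_\kappa)\le3C_L^2 .
\]
Moreover, $k$ steps of GMRES for $\VP_\kappa\VA_\kappa$, in the inner product of
$\VP^{-1}$, reduce the norm of the preconditioned residual at least by the factor
$\bigl(1-1/(9C_L^4)\bigr)^{k/2}$.
\end{theorem}
\begin{proof}
We have $\det(\VI+\VZ^*\VB^{-1}\VY)=\det\VA_\kappa/\det\VB\ne0$. Since
$\VZ^*\VB^{-1}\VA_\kappa=(\VI+\VZ^*\VB^{-1}\VY)\VZ^*$, we get
$\VP_\kappa\VA_\kappa=\VP(\VA_\kappa-\VY\VZ^*)=\VP\VB$, which is Woodbury's
identity. By Lemma~\ref{lem:split} and Propositions~\ref{prop:W}
and~\ref{prop:V}, the matrix $\VP^{1/2}\VB\VP^{1/2}$ has norm at most $3C_L/2$ and
Hermitian part at least $1/(2C_L)$. This bounds its eigenvalues. Finally, for a
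matrix of norm at most $M$ with Hermitian part at least $c>0$, each GMRES step
reduces the residual at least by the factor $(1-c^2/M^2)^{1/2}$ \cite{EES83}.
\end{proof}

\begin{remark}
Suppose that $\Gamma$ lies in $m$ planes through a common line. Each plane meets
$O((1+|\kappa|D)^2)$ of the relevant cubes of a grid of width $1/(2|\kappa|)$,
and $k\ge1$ such planes cut a cube into at most $2k$ pieces. One can therefore
take $r^+=O((1+|\kappa|D)^3+m(1+|\kappa|D)^2)$, whatever the angles. The
correction is useful when $r^\pm\ll N$, as is the case for $h\to0$.
\end{remark}

\section{Application to Multi-Screens with Many Sheets}
\label{sec:examples}

\subsection{Admissible meshes}

Every subset of an $L$-admissible mesh is $L$-admissible. In the following
examples one may therefore delete arbitrary triangles, which produces holes,
slits and sheets of different sizes.

\begin{proposition}
\label{prop:examples}
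\begin{itemize}
\item[(i)] \emph{Fixed geometry.} Let a mesh of a polyhedral multi-screen
$\Gamma$ satisfy $h_T^2\le L_0|T|$, and $h_T\le L_0h_{T'}$ for touching
triangles. Then it is $L$-admissible, with $L$ depending only on $L_0$ and
$\Gamma$. If $\Gamma$ is a convex polygon, $L$ depends only on $L_0$.
\item[(ii)] \emph{Books.} Take an $L_0$-admissible mesh in a half-plane and
rotate it about the boundary line by any finite set of angles. The union of the
copies is $(L_0+2)$-admissible.
\item[(iii)] \emph{Laminates.} Take an $L_0$-admissible planar mesh and any
number of $1$-Lipschitz piecewise affine functions $f_1\le\dots\le f_m$ on it.
The triangles of their graphs, with coinciding triangles counted once, form a
$(2L_0+2)$-admissible mesh.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Fix one triangulation of $\Gamma$. Two of its triangles $S,S'$ either have
positive distance or satisfy $\dist(x,S\cap S')\le C\dist(x,S')$ for $x\in S$, by
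Hoffman's error bound for linear inequalities \cite{Hof52}. So there are
$r_\Gamma,C_\Gamma>0$ such that points $x,y\in\Gamma$ with $|x-y|\le r_\Gamma$
are joined in $\Gamma$ by a polygonal path of length at most $C_\Gamma|x-y|$.
Consequently, a continuous piecewise affine function with tangential gradient at
most $G$ and oscillation at most $GD$ has Lipschitz constant at most
$G\max(C_\Gamma,D/r_\Gamma)$. Applied to $I_hf$, this gives \eqref{M3}. Applied
to the function with the vertex values $\max_{T\ni a}h_T$, it gives \eqref{M2}.
In a convex polygon we use straight segments for all pairs of points.

(ii) Let $R_\theta$ be the rotation by the angle $\theta$. For $x=R_\theta p$ and
$y=R_{\theta'}p'$ we have $|p-p'|\le|x-y|$, which gives \eqref{M2}. Let
$\Lip(f)\le1$. Then $|I_hf(R_{\theta'}p)-I_hf(y)|\le L_0|x-y|$. Write
$p=\sum_i\lambda_ia_i$ in its triangle. The function
$p\mapsto|R_\theta p-R_{\theta'}p|$ is affine on the half-plane, so
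\[
|I_hf(x)-I_hf(R_{\theta'}p)|\le\sum_i\lambda_i|R_\theta a_i-R_{\theta'}a_i|
=|x-R_{\theta'}p|\le2|x-y| .
\]

(iii) The zero set of a nonnegative affine function on a triangle is empty or a
face, so the lifted triangles form a mesh. Lifting increases distances by at most
the factor $\sqrt2$ and does not decrease areas or distances. This gives
\eqref{M1} and \eqref{M2}. For \eqref{M3} we argue as in (ii), with the liftings
in place of the rotations, since $|f_j-f_k|$ is affine on each triangle.
\end{proof}

\subsection{Comparison with block Calder\'on preconditioning}

Consider a book with $m\ge3$ identical rectangular pages, each with one side on
the axis. This is a multi-screen of type~A. We fix the mesh of the page and
assume that it has an interior vertex. For $\kappa=\imath$,
Theorem~\ref{thm:main}(ii) and Proposition~\ref{prop:examples} bound our
condition numbers independently of $m$ and of the angles.

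The preconditioner of \cite[Section~3.1]{CUT22} for the multi-trace hypersingular
matrix $\VW$ is block diagonal. It has one block
$\mathbf M_l^{-1}\check{\mathbf V}_l\mathbf M_l^{-T}$ for each pair of consecutive
pages, where $\check{\mathbf V}_l$ is the single layer matrix on the dual mesh and
$\mathbf M_l$ is the matrix of the duality pairing. We denote it by $\VP_C$.

\begin{proposition}
\label{prop:lower}
Let $\kappa=\imath$. Let one of the angles between consecutive pages be $\pi/2$,
and let $\theta$ be the smallest of them. Then
$\kappa_{sp}(\VP_C\VW)\ge c/\theta\ge cm/(2\pi)$, where $c>0$ depends only on the
mesh of the page.
\end{proposition}
\begin{proof}
The matrix $\VW$ is positive semidefinite and $\VP_C$ is positive definite.
Restricting the Rayleigh quotient to the block of the right angle shows that the
largest eigenvalue of $\VP_C\VW$ is bounded below. The matrices $\mathbf M_l$ do
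not depend on the angles, and the entries of $\check{\mathbf V}_l$ are bounded
because $|R_\theta p-R_{\theta'}p'|\ge|p-p'|$. Hence $\|\VP_C\|\le C$.

Rotate the hat function of an interior vertex through the wedge of angle
$\theta$ and extend it by zero. This gives $U\in H^1(\R^3\setminus\Gamma)$ with
$\|U\|_\sigma^2\le C\theta$ for $\sigma=1$. Its multi-trace is discrete, and its
coefficient vector $\mathbf x$ satisfies $\mathbf x^T\VW\mathbf x\le C\theta$.
Vectors in $\ker\VW$ have equal values on the two sides of a page, so
$\dist(\mathbf x,\ker\VW)^2\ge\frac12$. The smallest positive eigenvalue of
$\VP_C\VW$ is therefore at most
$\|\VP_C\|\,\mathbf x^T\VW\mathbf x/\dist(\mathbf x,\ker\VW)^2\le C\theta$.
\end{proof}

\section{Conclusions}

On $L$-admissible meshes with $|\kappa|h\le L$, both acoustic BIEs can be
preconditioned uniformly in the mesh size, the number of sheets, the angles, the
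gaps and the wave number. A sparse network suffices in every sector
$\Im\kappa\ge c|\kappa|>0$. Up to the real axis, and wherever the Galerkin matrix
is invertible, one adds a correction whose rank is bounded independently of the
mesh.

Three limitations remain. Non-matching meshes across a thin gap make $L$ large.
The rank bound grows with $|\kappa|D$ and, for the Neumann problem, with the
number of sheets. Finally, we have not optimized the constants, in particular the
small parameter $\epsilon$, and we have not tested the method numerically.

\appendix
\section{Auxiliary Lemmas}
\label{app}

Throughout this appendix the mesh is $L$-admissible. We denote by $\Delta$ the
triangle of barycentric coordinates $\lambda=(\lambda_1,\lambda_2,\lambda_3)$,
with the maximum norm and the normalized area measure. On $\mesh$ we use the
metric
\[
d(T,T'):=\min\max_i|a_i-a_i'|,
\]
where the minimum is over all numberings of the vertices $a_i$ of $T$ and $a_i'$
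of $T'$.

\subsection{Stacks of triangles}

We first show that a triangle which comes close to the interior of another one
is close to it as a whole.

\begin{lemma}
\label{lem:close}
Let all barycentric coordinates of $x\in T$ be at least $\beta>0$, and let
$y\in T'$ satisfy $|x-y|<\beta h_T/L^2$. Then $d(T,T')\le L|x-y|/\beta$.
\end{lemma}
\begin{proof}
Let $f$ be the distance to the set of vertices of $T'$. Then $I_hf(y)=0$, so
\eqref{M3} gives $\beta f(a_i)\le I_hf(x)\le L|x-y|$. Each vertex $a_i$ of $T$
thus lies within $L|x-y|/\beta<h_T/L$ of a vertex of $T'$. These three vertices
of $T'$ are distinct, because $|a_i-a_j|\ge2h_T/L$ for $i\ne j$.
\end{proof}

Fix $T_0\in\mesh$ and write $h_0:=h_{T_0}$ and $e:=\Vn_{T_0}$. For
$0<\eta\le1/(4L)$, the \emph{stack} of $T_0$ is
\[
\cS(T_0):=\{T\in\mesh:d(T,T_0)\le\eta h_0\}.
\]
We number the vertices of its members so that $|a_i^T-a_i^{T_0}|\le\eta h_0$. We
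set $F_T(\lambda):=\sum_i\lambda_ia_i^T$ and call $t_T:=e\cdot(x_T-x_{T_0})$ the
height of $T$.

\begin{lemma}
\label{lem:stack}
There is $K=K(L)\ge1$ such that the following holds if $\eta$ is small enough in
terms of $L$. The members of $\cS(T_0)$ have distinct heights, and $t_T<t_{T'}$
implies
\[
F_{T'}(\lambda)-F_T(\lambda)\in\mathcal C:=\{w\in\R^3:|w|\le K\,e\cdot w\}
\qquad\text{for all }\lambda\in\Delta .
\]
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $\eta$. Let $F$ be a convex
combination of the maps $F_T$. Its linear part differs from that of $F_{T_0}$ by
$O(\eta h_0)$. Hence, for small $\eta$ and for $\lambda,\mu$ in the plane of
$\Delta$, the vector $v:=F(\lambda)-F(\mu)$ satisfies
\begin{equation}
|v|\simeq|v-(e\cdot v)e|\simeq h_0|\lambda-\mu|,\qquad
|e\cdot v|\lesssim\eta|v| .
\label{eq:flat}
\end{equation}
Let $f_i$ be a $(2L/h_0)$-Lipschitz function that equals $1$ within distance
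$h_0/(2L)$ of $a_i^{T_0}$ and vanishes beyond distance $h_0/L$. Then
$I_hf_i\circ F_T=\lambda_i$ for all $T\in\cS(T_0)$. By \eqref{M3},
\begin{equation}
h_0|\lambda-\mu|\lesssim|F_T(\lambda)-F_{T'}(\mu)|
\qquad\text{for }T,T'\in\cS(T_0),\ \lambda,\mu\in\Delta .
\label{eq:sep}
\end{equation}

Let $T\ne T'$ and $W:=F_{T'}-F_T$, so that $|W|\le2\eta h_0$ on $\Delta$. Fix
$\lambda\in\Delta$ and put $\delta:=|W(\lambda)|$. We claim that
$\delta\lesssim|e\cdot W(\lambda)|$. Move $\lambda$ inwards to
\[
\lambda':=(1-\tau)\lambda+\tau(\tfrac13,\tfrac13,\tfrac13),\qquad
\tau:=C_1\delta/h_0,
\]
with $C_1$ to be chosen. If $4C_1\eta\le1$, then $\tau\le1$ and
\begin{equation}
|W(\lambda')-W(\lambda)|\le4C_1\eta\,\delta\le\delta .
\label{eq:move}
\end{equation}
By \eqref{eq:flat}, there is $\mu$ in the plane of $\Delta$ such that
$w:=F_{T'}(\mu)-F_T(\lambda')$ is parallel to $e$, and
$|\mu-\lambda'|\le C_2|W(\lambda')|/h_0\le2C_2\delta/h_0$. We take $C_1:=6C_2$.
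Then $\mu\in\Delta$, because all coordinates of $\lambda'$ are at least $\tau/3$.

Now \eqref{eq:sep} gives $h_0|\mu-\lambda'|\lesssim|w|$. Therefore
$W(\lambda')=w+v$, where $v:=F_{T'}(\lambda')-F_{T'}(\mu)$ satisfies
$|v|\lesssim|w|$ and $|e\cdot v|\lesssim\eta|w|$. For small $\eta$ it follows
that $|W(\lambda')|\le C_3|e\cdot W(\lambda')|$. With \eqref{eq:move} we obtain
\[
\delta\le C_3|e\cdot W(\lambda)|+4C_1(C_3+1)\eta\,\delta .
\]
For small $\eta$ this proves the claim, with the constant $K:=2C_3$.

The interiors of $T$ and $T'$ are disjoint, so $W$ has no zero in the interior
of $\Delta$. By the claim, $e\cdot W$ has no zero there either. It has therefore
the sign of its value $t_{T'}-t_T$ at the barycentre.
\end{proof}

We now fix $\eta=\eta(L)$ so small that Lemma~\ref{lem:stack} holds and that
$|e\cdot v|\le|v|/(4K)$ in \eqref{eq:flat}. We set
\begin{equation}
\gamma:=\frac{\eta}{12KL},\qquad\epsilon:=\frac{\gamma}{100L}.
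\label{eq:eps}
\end{equation}
The barycentre of a triangle in $\cS_Q$ lies within $11\epsilon h_{T_Q}$ of
$x_{T_Q}$. Lemma~\ref{lem:close} with $\beta=1/3$ gives
\begin{equation}
d(T,T_Q)\le\gamma h_{T_Q}/3\quad\text{for }T\in\cS_Q,
\qquad\text{so that}\qquad\cS_Q\subset\cS(T_Q).
\label{eq:SQ}
\end{equation}

Let $\cS=\{T_1,\dots,T_m\}\subset\cS(T_0)$ have heights $t_1<\dots<t_m$. For a
function $g$ on $\cS$ with values in a normed space, we define the \emph{stack
energy}
\begin{equation}
\cN_\cS(g):=h_0\max_k|g_{T_k}|^2
+h_0^2\sum_{k=1}^{m-1}\frac{|g_{T_{k+1}}-g_{T_k}|^2}{t_{k+1}-t_k}.
\label{eq:N}
\end{equation}
The following trace and extension estimates do not depend on $m$.

\begin{lemma}
\label{lem:column}
We have $d(T,T')\le3K|t_T-t_{T'}|$ on $\cS(T_0)$. Moreover:
\begin{itemize}
\item[(i)] For $\Phi\in H^1(O_{T_0})$, the $L^1(\Delta)$-valued function
$g_T:=\Phi\circ F_T$ satisfies $\cN_\cS(g)\lesssim\tn{\Phi}^2_{O_{T_0}}$.
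\item[(ii)] Let all barycentric coordinates of $x^*\in T_0$ be at least
$\beta>0$. Let $\chi:\mesh\to[0,1]$ be $(M/h_0)$-Lipschitz with respect to $d$,
with $\chi_T=0$ unless $T\in\cS$ and $d(T,T_0)\le\gamma\beta h_0$. For each
$g:\cS\to\C$, extended by zero, there is
$\Psi\in H_0^1(B(x^*,\beta h_0)\cap O_{T_0})$ with
\[
\langle\Psi\rangle_T=\chi_Tg_T\quad\text{for all }T\in\mesh,\qquad
\|\nabla\Psi\|^2\le C(L,M,\beta)\,\cN_\cS(g).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Define $F:\Delta\times\R\to\R^3$ by $F(\cdot,t_T):=F_T$ for $T\in\cS(T_0)$, by
linear interpolation between consecutive heights, and by $\partial_tF=e$ beyond
the extreme heights. By Lemma~\ref{lem:stack}, $\partial_tF\in\mathcal C$. The
function $e\cdot\partial_tF(\cdot,t)$ is affine, nonnegative and equal to $1$ at
the barycentre. Hence
\begin{equation}
3\min_i\lambda_i\le e\cdot\partial_tF(\lambda,t)\le3,\qquad
|\partial_tF|\le3K .
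\label{eq:speed}
\end{equation}
This proves the first assertion.

If $w\in\mathcal C$ and $|e\cdot v|\le|v|/(4K)$, then $|v+w|\gtrsim|v|+|w|$.
This is clear if $|v|\ge2|w|$, and otherwise $e\cdot(v+w)\ge|w|/(2K)$. As
$\mathcal C$ is a convex cone, we conclude from \eqref{eq:flat} that
\begin{equation}
\begin{aligned}
|F(\lambda,t)-F(\mu,t')|&\simeq h_0|\lambda-\mu|+|F(\mu,t)-F(\mu,t')|,\\
|\det F'|&\simeq h_0^2\,|\partial_tF| ,
\end{aligned}
\label{eq:bilip}
\end{equation}
where $F'$ is the Jacobian matrix. In particular, a point $F(\lambda,t)$ with
$\lambda$ in the interior of $\Delta$ has no other preimage.

(i) By density we may assume that $\Phi$ is smooth. The sets
$P_k:=F(\operatorname{int}\Delta\times(t_k,t_{k+1}))$ are disjoint, lie within
$\eta h_0$ of $T_0$, and have volume $\lesssim h_0^2(t_{k+1}-t_k)$. By
\eqref{eq:bilip},
\begin{align*}
\|g_{T_{k+1}}-g_{T_k}\|_{L^1(\Delta)}
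&\le\int_\Delta\int_{t_k}^{t_{k+1}}|\nabla\Phi(F)|\,|\partial_tF|\,dt\,d\lambda\\
&\lesssim h_0^{-2}\int_{P_k}|\nabla\Phi|
\lesssim h_0^{-1}(t_{k+1}-t_k)^{1/2}\|\nabla\Phi\|_{P_k}.
\end{align*}
This bounds the sum in \eqref{eq:N}. The maximum is bounded by the scaled trace
inequality on a right prism of height $h_0/(4L)$ over $T_k$, whose interior lies
in $O_{T_0}$.

(ii) Let $G:\R\to\C$ be the product of three functions. The first is the
piecewise linear interpolant of $g$ at the heights of $\cS$. The second is the
piecewise linear interpolant of $\chi$ at the heights of $\cS(T_0)$. Both are
extended by constants. The third is the cut-off
$\min\{1,(2-|t|/(\gamma\beta h_0))_+\}$. The last two factors are bounded by $1$
and are $(C/h_0)$-Lipschitz. Since $|t_T|\le d(T,T_0)$, we obtain
\[
G(t_T)=\chi_Tg_T\quad\text{for }T\in\cS(T_0),\qquad
\int_\R\bigl(h_0^2|G'|^2+|G|^2\bigr)\le C\,\cN_\cS(g).
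\]
Let $x^*=F_{T_0}(\lambda^*)$. Let $b$ be a smooth bump with $\int_\Delta b=1$,
supported in $\{|\lambda-\lambda^*|\le\beta/2\}$, whose $C^1$ norm is bounded in
terms of $\beta$. Define
\[
\Psi(F(\lambda,t)):=b(\lambda)G(t),
\]
and $\Psi:=0$ outside the range of $F$. By \eqref{eq:speed} and
\eqref{eq:bilip}, $F$ is bi-Lipschitz in the variables $(h_0\lambda,t)$ on
$\{\min_i\lambda_i>\beta/4\}\times\R$. By invariance of domain, the image of this
set is open. So $\Psi$ is Lipschitz and satisfies the asserted energy bound, and
$\langle\Psi\rangle_T=G(t_T)$ for $T\in\cS(T_0)$.

Each point of the support of $\Psi$ lies within
$6K\gamma\beta h_0=\eta\beta h_0/(2L)$ of a point $F_{T_0}(\lambda)$ with
$|\lambda-\lambda^*|\le\beta/2$. The support is therefore contained in
$B(x^*,\beta h_0)\cap O_{T_0}$. By Lemma~\ref{lem:close}, with $\beta/2$ in place
of $\beta$, every triangle that meets the support belongs to $\cS(T_0)$. Thus
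$\Psi$ vanishes on all other triangles.
\end{proof}

\subsection{A transfer inequality}

For a bounded open set $\omega$, let $\|\cdot\|_{H^{-1}(\omega)}$ be the norm
dual to $\|\nabla\cdot\|_\omega$ on $H^1_0(\omega)$. Densities on neighbouring
sheets may almost cancel in this norm. The next lemma says that this cancellation
survives when we pass from the parts of the triangles inside $\omega$ to the whole
triangles, and insert weights that vary slowly from sheet to sheet.

\begin{definition}[Multiplier]
\label{def:mult}
Let $Q$ be a cube and $Z\subset\overline{4Q}$ a compact set. A family $k=(k_T)$
of continuous functions $k_T:T\to\R$ is a \emph{multiplier for $(Q,Z)$} if
$k_T=0$ whenever $T\cap Z=\emptyset$, if $|k_T|\lesssim1$, and if
\[
\Bigl|k_T\Bigl(\sum_i\lambda_ia_i\Bigr)
-k_{T'}\Bigl(\sum_i\lambda_ia_i'\Bigr)\Bigr|
\lesssim\ell_Q^{-1}\max_i|a_i-a_i'|
\]
for all $T,T'\in\mesh$, all numberings of their vertices and all
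$\lambda\in\Delta$.
\end{definition}

By boundedness, the last condition needs to be checked only when
$\max_i|a_i-a_i'|\le\ell_Q$ and one of the two triangles meets $Z$. All triangles
interpolating linearly between the two are then uniformly shape regular, of
diameter $\simeq\ell_Q$.

\begin{lemma}[Transfer inequality]
\label{lem:transfer}
Let $k$ be a multiplier for $(Q,Z)$, and let $\omega$ contain
$\{x:\dist(x,Z)<\ell_Q/4\}$. Then, for all $\phi\in\Xh^-$ and
$\Phi\in H^1_{\mathrm{loc}}(\R^3)$,
\[
\Bigl|\int_\Gamma\phi\,k\,\Phi\Bigr|
\lesssim\|\phi\|_{H^{-1}(\omega)}\,\tn{\Phi}_{\Omega_Q}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal T_Z$ be the set of triangles that meet $Z$. They satisfy
$h_T\simeq\ell_Q$. Choose $\beta\simeq1$ and $r\simeq\ell_Q$ such that
$16\beta h_T\le\ell_Q$ and $2r\le\gamma\beta h_T$ for all $T\in\mathcal T_Z$.
Let $T^1,\dots,T^J$ be a maximal $r$-separated subset of $(\mathcal T_Z,d)$. The
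vertex triples lie in a subset of $\R^9$ of diameter $\lesssim\ell_Q$, so
$J\lesssim1$. Set
\[
\tilde\chi^j_T:=\bigl(2-d(T,T^j)/r\bigr)_+,\qquad
\chi^j:=\tilde\chi^j\Big/\max\Bigl\{1,\sum_i\tilde\chi^i\Bigr\}.
\]
The functions $\chi^j$ sum to $1$ on $\mathcal T_Z$ and have Lipschitz constants
$\lesssim1/\ell_Q$.

Let $g_T:=\langle k_T\Phi\rangle_T$. For consecutive members $T,T'$ of
$\cS(T^j)$, the multiplier property and \eqref{eq:speed} give
\[
|g_{T'}-g_T|\lesssim\|\Phi\circ F_{T'}-\Phi\circ F_T\|_{L^1(\Delta)}
+\ell_Q^{-1}|t_{T'}-t_T|\,\|\Phi\circ F_T\|_{L^1(\Delta)} .
\]
The height differences sum to $\lesssim\ell_Q$. Hence
Lemma~\ref{lem:column}(i) yields
$\cN_{\cS(T^j)}(g)\lesssim\tn{\Phi}^2_{\Omega_Q}$.

Pick $x\in T^j\cap Z$ and let $x^*:=(1-3\beta)x+3\beta x_{T^j}$. The barycentric
coordinates of $x^*$ are at least $\beta$, and
$B(x^*,\beta h_{T^j})\subset\omega$. Lemma~\ref{lem:column}(ii) provides
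$\Psi_j\in H^1_0(\omega)$ with $\langle\Psi_j\rangle_T=\chi^j_Tg_T$ for all $T$
and $\|\nabla\Psi_j\|\lesssim\tn{\Phi}_{\Omega_Q}$. Since $\phi$ is constant on
each triangle,
\[
\int_\Gamma\phi\,k\,\Phi=\sum_{j=1}^J\int_\Gamma\phi\,\Psi_j ,
\]
and the estimate follows.
\end{proof}

\subsection{A Poincar\'e inequality on cut cubes}

\begin{lemma}
\label{lem:const}
Let $\omega$ be a bounded open convex set, and let numbers $c_T$ be given for the
triangles that meet $\omega$. They are the jumps of a locally constant function
on $\omega\setminus\Gamma$ if and only if $\sum_{T\supset E}o(T,E)c_T=0$ for all
edges $E$ that meet $\omega$. This function is unique up to one additive
constant.
\end{lemma}
\begin{proof}
By Stokes' formula, the condition says that the measure $\sum_Tc_T\Vn_T1_T$ is
curl-free in $\omega$. As $\omega$ is convex, this holds exactly when the measure
is the gradient of a distribution $s$, which is then unique up to a constant. A
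distribution whose gradient is a measure is a locally integrable function. By
\eqref{eq:grad}, such a function has this gradient exactly when it is locally
constant off $\Gamma$ with the jumps $c_T$.
\end{proof}

The components of $\omega_Q\setminus\Gamma$ may have very narrow necks, so their
Poincar\'e constants are not controlled. For functions whose jump is discrete,
there is nevertheless a uniform inequality.

\begin{lemma}
\label{lem:poincare}
Let $U\in H^1(\R^3\setminus\Gamma)$ have the jump $u\in\Xh^+$, and let
$\omega_Q$ meet $\Gamma$. There is a locally constant function $s_Q$ on
$\omega_Q\setminus\Gamma$ such that
\[
\|U-s_Q\|_{\omega_Q}\lesssim\ell_Q\|\nabla U\|_{5Q},
\]
and such that $[s_Q]_T=u_T(a)$ whenever $a\in\omega_Q$ is a vertex of $T$.
\end{lemma}
\begin{proof}
\emph{Step 1: a consistent choice of vertices.} Choose
$y\in\Gamma\cap\omega_Q$, a triangle containing $y$, and a vertex $a^*$ of it
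whose barycentric coordinate at $y$ is at least $1/3$. Let $r:=16L\ell_Q$ and
$f_0(z):=(r-|z-a^*|)_+$. For $x\in T\cap\omega_Q$, condition \eqref{M3} gives
\[
I_hf_0(x)\ge r/3-3\sqrt3\,L\ell_Q>0 .
\]
So $T$ has a vertex $a_T\in B(a^*,r)$ whose barycentric coordinate at $x$ is
positive. The edges of $T$ have length at least $\ell_Q/(\epsilon L)\ge3r$. Hence
the other two vertices lie outside $B(a^*,2r)$, and $a_T$ does not depend on $x$.

If $a\in\omega_Q$ is a vertex of $T$, it follows that $a=a_T$. If an edge $E$
meets $\omega_Q$, then $a_T$ is the endpoint of $E$ in $B(a^*,r)$ for every
$T\supset E$. By \eqref{eq:junction} and Lemma~\ref{lem:const}, there is a
locally constant $s_Q$ with $[s_Q]_T=u_T(a_T)$. We choose its free constant so
that $U-s_Q$ has mean zero on $\omega_Q$.

\emph{Step 2: the estimate.} The field $\Vj:=\curl_\Gamma u$ is piecewise
constant, and
\[
\bigl(u_T(x)-u_T(a_T)\bigr)\Vn_T=\Vj|_T\times(x-a_T)\qquad\text{for }x\in T .
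\]
Let $f(z):=\min\{1,(2-|z-a^*|/r)_+\}$. Let $\chi:\R^3\to[0,1]$ be
$(2/\ell_Q)$-Lipschitz, equal to $1$ on $\omega_Q$ and to $0$ outside $4Q$. For
every $T\in\mesh$, with vertices $a_i$, set
\[
\mathbf k_T(x):=\ell_Q^{-1}\Bigl(\max_T\chi\Bigr)\sum_{i=1}^3f(a_i)(x-a_i).
\]
The components of $\mathbf k$ are multipliers for $(Q,\overline{4Q})$, and
$\ell_Q\mathbf k_T(x)=x-a_T$ if $T$ meets $\omega_Q$. By \eqref{eq:grad},
\[
\grad(U-s_Q)=\nabla U+\ell_Q\,\Vj\times\mathbf k\qquad\text{in }\omega_Q .
\]
We test this with $\Phi\in H^1_0(\omega_Q)^3$. Friedrichs' inequality and
Lemma~\ref{lem:transfer} with $\omega=5Q$ give
\[
\|\grad(U-s_Q)\|_{H^{-1}(\omega_Q)}
\lesssim\ell_Q\|\nabla U\|_{\omega_Q}+\ell_Q\|\Vj\|_{H^{-1}(5Q)} .
\]
Taking the curl of \eqref{eq:grad} and using \eqref{eq:curl}, we find
$\Vj=-\curl(\nabla U)$ in $\R^3$. Thus
$\|\Vj\|_{H^{-1}(5Q)}\le\|\nabla U\|_{5Q}$. Finally, Ne\v{c}as' inequality
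\cite[Chapter~I, Section~2]{GiR86} states that
$\|v\|_{\omega_Q}\le C\|\grad v\|_{H^{-1}(\omega_Q)}$ for all
$v\in L^2(\omega_Q)$ of mean zero. It is used on the uncut cube, so $C$ is an
absolute constant by scaling. We apply it to $v=U-s_Q$.
\end{proof}

\subsection{The number of cubes}

\begin{lemma}
\label{lem:count}
Let the connected components $\Gamma_j$ of $\Gamma$ have diameters $D_j$. The
number of active cubes is $\lesssim N+\sum_j\log(D/D_j)$.
\end{lemma}
\begin{proof}
Let $Q$ be active and $r:=\rho(z_Q)$, so that $r\simeq\ell_Q\lesssim D$. Let
$T\subset\Gamma_j$ attain the minimum in the definition of $\rho(z_Q)$, and let
$a$ be a vertex of $T$. Then $|a-z_Q|\le r$ and $h_T\le r$. For each $j$, there
are $\lesssim1$ such cubes of each size with $r>D_j$. Together they number
$\lesssim1+\log(D/D_j)$.

Now let $r\le D_j$. Some vertex of $\Gamma_j$ has distance at least $r/2$ from
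$a$. On an edge path from $a$ to it, let $b$ be the first vertex with
$|b-a|\ge r/2$. Its predecessor $b'$ satisfies $\rho(b')\le2r$, so
$|b-b'|\le2Lr$. Hence $r/2\le|a-b|\lesssim r$.

We order all vertices $p_1,p_2,\dots$ by the farthest-point rule \cite{Gon85}:
each $p_i$ has the largest possible distance $r_i$ from its predecessors, and
$r_1:=\infty$. Every vertex is at distance less than $r/4$ from some $p_i$ with
$r_i\ge r/4$. The two points obtained in this way for $a$ and $b$ are distinct.
The later one, $p_k$, satisfies $r/4\le r_k\lesssim r$ and
$|p_k-z_Q|\lesssim r$. We assign $Q$ to $p_k$. Each vertex receives $\lesssim1$
cubes, and there are at most $3N$ vertices.
\end{proof}

\end{document}
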